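\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Halmos}{\hfill$\square$}

\title{\textbf{When to Take the Concave Majorant: Sharp Depth Law and Universal Activations for Layer-wise Certificates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
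The adversarial score of Chu (2026) certifies the distributionally robust risk of a deep network by replacing the growth rate of each layer with a concave majorant and composing the results. It is equally valid to compose the exact rates and take one majorant at the end. We determine how much this order matters. For $K$ layers of componentwise activations measured in the $r$-norm, layer-wise majorants lose a factor of order $K^{1-1/r}$ in the worst case, and we find the sharp constant. We then show that every layer-wise concave score dominates the Lipschitz certificate of a nearby network with the same weights. For $r<\infty$, even the exact rates certify no new $1$-Lipschitz functions. The case $r=\infty$ is different. There, Lipschitz-certified networks with componentwise activations are known not to be universal. We prove that deferring the majorant restores universality, and that it does so for a given activation if and only if its modulus of continuity is not eventually star-shaped. Rounding and the smooth activation $u+\sin^2u$ both qualify. Rounding attains accuracy $\eta$ at the optimal depth $\Theta(1/\eta)$, and seven layers of two-bit activations certify the optimal robust accuracy of any dataset.
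\end{abstract}

\section{Introduction}

Consider a network $f_\theta$ fitted to an empirical distribution $\mathbb{P}_N$ of pairs $(X,Y)$, say with the loss $|Y-f_\theta(X)|$ and empirical risk $\hat{\mathcal{R}}(\theta)$. Its sensitivity to distribution shift is measured by
\[
\text{(DR risk)}\qquad \mathcal{R}_p(\epsilon)=\sup_{\mathbb{P}\colon\mathcal{W}_p(\mathbb{P},\mathbb{P}_N)\le\epsilon}\mathbb{E}_{\mathbb{P}}\,|Y-f_\theta(X)|,
\]
where the Wasserstein distance $\mathcal{W}_p$ moves features at cost $\norm{x'-x}_r$ and keeps labels fixed. \citet{chu} calls a non-decreasing concave function $F$ an \emph{adversarial score} of $f_\theta$ if $\norm{f_\theta(x')-f_\theta(x)}_r\le F(\norm{x'-x}_r)$ for all $x,x'$. By Theorem~1 of that paper, any such $F$ gives
\begin{equation}\label{eq:DR}
\mathcal{R}_p(\epsilon)\le\hat{\mathcal{R}}(\theta)+F(\epsilon)\qquad\text{for all }p\in[1,\infty].
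\end{equation}

\textbf{Layer-wise Certificates.} The layer rule of \citet[Lemma~5]{chu} produces a score $\A_\theta$ by composing concave scores of the layers. However, \eqref{eq:DR} needs concavity only once, for Jensen's inequality. One may compose the exact rates of the layers into a function $\E_\theta$ and then use its least concave majorant. By Stechkin's lemma \citep[Chapter~2]{devore}, a single majorant costs at most a factor $2$, so the two procedures look almost interchangeable. This suggests two questions which, to our knowledge, have not been studied. How does the factor $2$ accumulate with depth? And if the network may be redesigned to suit the certificate, does the order change which functions can be certified?

\textbf{Expressive Power.} For the classical certificate, the product of layer-wise Lipschitz constants, the expressive power of certified networks has been studied extensively \citep{huster,anil,neumayer}. \citet{goujon} recently proved a universality theorem for norm-constrained ReLU networks, but no such theorem is possible when $r=\infty$. Indeed, \citet{zhang22} show that a network with $\norm{W_k}_\infty\le1$ and arbitrary $1$-Lipschitz componentwise activations misses $\max_jx_j$ on $[0,1]^n$ by at least $\frac12-\frac1{2n}$. The known remedies use multivariate units, such as sorting \citep{anil} or $\ell_\infty$-distance neurons \citep{zhang21}. Interval propagation is also universal \citep{baader}, even in floating-point arithmetic \citep{hwang}, but it computes an interval for each neuron and each input. The certificates studied here use one number per layer and hold for all inputs at once. Moduli of continuity have also been proposed as data-driven robustness measures by \citet{dolz}.

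\textbf{Main Contributions.} We answer both questions for networks with componentwise activations and for every $r\in[1,\infty]$.
\begin{itemize}
\item We prove that the worst-case ratio $\A_\theta/\E_\theta$ at depth $K$ has order $K^{1-1/r}$, with a sharp constant (Theorem~\ref{thm:depth}). For width $h$, the bound is $h/(h-1)$ when $r=1$, $\sqrt{1+Kh/(h-1)}$ when $r=2$, and $K+1$ when $r=\infty$.
\item We show that layer-wise concave scores certify the same $1$-Lipschitz functions as Lipschitz products, once the activations are free to change. The same holds for the exact rates whenever $r<\infty$ (Theorem~\ref{thm:lin} and Corollary~\ref{cor:same}).
\item For $r=\infty$, we show that the exact rates overcome the obstruction of \citet{zhang22} within the standard architecture. We characterize all activations for which they do so, without assuming continuity or monotonicity (Theorem~\ref{thm:univ}).
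\item We determine the optimal order of the depth (Proposition~\ref{prop:round}), and give a network of constant depth that certifies the optimal robust accuracy of any dataset (Proposition~\ref{prop:class}).
\end{itemize}
Section~\ref{sec:num} works out a numerical example. The appendices contain the full proofs.

\section{Preliminaries and Notations}

Fix $r\in[1,\infty]$ and let $1/r+1/r'=1$. For a matrix, $\norm{W}$ is the operator norm induced by $\norm{\cdot}_r$. The standard basis of $\R^n$ is $\mathbf{e}_1,\dots,\mathbf{e}_n$. For $F\colon[0,\infty)\to[0,\infty)$, we write $\C_F$ for its least concave majorant, and we call $F$ star-shaped if $F(t)/t$ is non-increasing on $(0,\infty)$. If $F$ is non-decreasing and subadditive with $F(0)=0$, then
\begin{equation}\label{eq:sub}
F(s)\le\ceil{s/t}F(t)\le(1+s/t)F(t)\qquad(s\ge0,\ t>0).
\end{equation}
Hence $F\le\C_F\le2F$, which is Stechkin's lemma. In this case $\C_F$ is non-decreasing, and at each $t>0$ it has a supporting line with non-negative slope and intercept.

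\begin{definition}[activation and layer rate]
An \emph{activation} is a Borel function $\sigma\colon\R\to\R$ whose modulus $\omega_\sigma(t)=\sup_{|u-v|\le t}|\sigma(u)-\sigma(v)|$ is finite for all $t$. The rate of the layer that applies $\sigma$ to each of $h$ coordinates is
\[
\Delta(t)=\sup_{\norm{u-v}_r\le t}\norm{\sigma(u)-\sigma(v)}_r
=\sup_{s\in[0,\infty)^h,\ \norm{s}_r\le t}\norm{\big(\omega_\sigma(s_1),\dots,\omega_\sigma(s_h)\big)}_r .
\]
\end{definition}

Both $\omega_\sigma$ and $\Delta$ are non-decreasing and subadditive. Jumps are allowed: rounding, $\sigma(u)=\ceil{u}$, has $\omega_\sigma(t)=\ceil{t}$.

\begin{notation}\label{nota}
A network of depth $K$ is a map $f_\theta=A_{K+1}\circ\sigma_K\circ A_K\circ\dots\circ\sigma_1\circ A_1$ on $\R^n$, where $A_k(x)=W_kx+b_k$. The activation $\sigma_k$ acts on $h_k\ge2$ coordinates and has layer rate $\Delta_k$. The parameter $\theta$ includes the activations. If all $\sigma_k$ equal $\sigma$, we speak of a $\sigma$-network. We set $\dist(\theta,\vartheta)=\sup_{x\in\R^n}\norm{f_\theta(x)-f_\vartheta(x)}_r$.
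\end{notation}

If some $W_k$ is zero or some $\sigma_k$ is constant, then $f_\theta$ is constant and all certificates below vanish (with $0\cdot\infty=0$). We exclude such $\theta$ from Theorems~\ref{thm:depth} and~\ref{thm:lin}.

\begin{lemma}\label{lem:line}
Let $L,\beta\ge0$. The line $Ls+\beta$ majorizes $\omega_\sigma$ if and only if $Ls+h^{1/r}\beta$ majorizes $\Delta$. Consequently, $\C_\Delta(t)=h^{1/r}\C_{\omega_\sigma}(h^{-1/r}t)$ for $t>0$.
\end{lemma}
\noindent\textit{Proof.} One direction is Minkowski's inequality. For the other, equal coordinates give $\Delta(h^{1/r}s)\ge h^{1/r}\omega_\sigma(s)$. \Halmos

The next lemma is the obstruction of \citet{zhang22} in the form we need.

\begin{lemma}\label{lem:barrier}
If $r=\infty$, the activations are Lipschitz and $f_\theta$ is real-valued, then
\[
\sum_{j=1}^n|f_\theta(\mathbf{e}_j)-f_\theta(0)|\le\prod_{k=1}^{K+1}\norm{W_k}\prod_{k=1}^K\operatorname{Lip}(\sigma_k).
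\]
\end{lemma}
\noindent\textit{Proof.} Let $w=|W_{K+1}|\cdots|W_1|\prod_k\operatorname{Lip}(\sigma_k)$, with entrywise absolute values. Induction over the layers gives $|f_\theta(x)-f_\theta(0)|\le\sum_jw_j|x_j|$. The sum $\sum_jw_j$ is the operator norm of the row $w$, so it is at most the stated product. \Halmos

\section{Theoretical Analysis}

We compare three ways of propagating a perturbation budget through a network.

\begin{definition}[layer-wise certificates]\label{def:cert}
Given Notation~\ref{nota}, define
\begin{align*}
\text{(exact)}&&\E_\theta(t)&=\norm{W_{K+1}}\,\Delta_K\big(\norm{W_K}\cdots\Delta_1(\norm{W_1}t)\big),\\
\text{(concave)}&&\A_\theta(t)&=\norm{W_{K+1}}\,\C_{\Delta_K}\big(\norm{W_K}\cdots\C_{\Delta_1}(\norm{W_1}t)\big),\\
\text{(Lipschitz)}&&\Lambda_\theta t&=\textstyle\prod_k\norm{W_k}\prod_k\operatorname{Lip}(\sigma_k)\;t .
\end{align*}
\end{definition}

Thus $\A_\theta$ is the smallest function obtained by composing adversarial scores of the layers, each viewed as a map on its whole input space. The function $\E_\theta$ is non-decreasing and subadditive, and it bounds the modulus of $f_\theta$. Hence the \emph{deferred score} $\C_{\E_\theta}$ may also be used in \eqref{eq:DR}, and
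\[
\E_\theta(t)\le\C_{\E_\theta}(t)\le\A_\theta(t)\le\Lambda_\theta t,\qquad \C_{\E_\theta}(t)\le2\E_\theta(t).
\]
Applying Stechkin's lemma at every layer would give $\A_\theta\le2^K\E_\theta$. The true loss is much smaller and depends on the norm.

\begin{theorem}[Price of Layer-wise Majorants]\label{thm:depth}
Given Notation~\ref{nota}, let $c_k=\big(\frac{h_k}{h_k-1}\big)^{1/r}$. Then for every $t>0$,
\begin{equation}\label{eq:depth}
\A_\theta(t)\le\norm{(1,c_1,\dots,c_K)}_{r'}\,\E_\theta(t)\le2^{1/r}(K+1)^{1-1/r}\,\E_\theta(t).
\end{equation}
Suppose all widths equal $h$. If $r=\infty$ or $(h-1)^r\ge h$, then for every $K$ the first inequality is an equality for some $\theta$ and $t$. For all other $r$ and $h$, its constant is optimal up to a factor tending to $1$ as $K\to\infty$.
\end{theorem}

\noindent\textit{Sketch of Proof.} We majorize the modulus of each activation by a suitable line $Ls+\beta$. A perturbation of size $t$ can then be spread over the neurons so that all but one of them nearly touch this line. Subadditivity shows that the last neuron still realizes the slope $L$. This gives $\Delta(t)\ge\|(Lt,(h-1)^{1/r}\beta)\|_r$. The exact certificate therefore accumulates the intercepts in the $r$-norm, while the concave certificate adds them. H\"older's inequality compares the two. See Appendix~\ref{app:depth}. \Halmos

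By Lemma~\ref{lem:line}, there is no loss at all when every $\omega_{\sigma_k}$ is concave. This covers ReLU, Tanh and Sigmoid. The activations for which the order matters turn out to be the ones that can enlarge the class of certified functions.

\subsection{Reduction to Lipschitz Certificates}

For a fixed network, $\A_\theta(\epsilon)$ can be far below $\Lambda_\theta\epsilon$. The next theorem shows that the same gain is available to the Lipschitz certificate after an adjustment of the activations. It involves the following quantity.

\begin{definition}[star index]
The \emph{star index} of an activation is
\[
\tau(\sigma)=\inf\big\{T_0\ge1\ \big|\ \omega_\sigma(Tt)\le T\omega_\sigma(t)\text{ for all }t>0\text{ and all }T\ge T_0\big\}\in[1,\infty].
\]
We call $\omega_\sigma$ \emph{eventually star-shaped} if $\tau(\sigma)<\infty$.
\end{definition}

A finite infimum is attained because $\omega_\sigma$ is non-decreasing. In particular, $\tau(\sigma)=1$ exactly when $\omega_\sigma$ is star-shaped.

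\begin{theorem}[Lipschitz Substitutes]\label{thm:lin}
Given Notation~\ref{nota} and $\epsilon>0$, each of the following holds for some network $\vartheta$ that has Lipschitz activations and the same weights and biases as $\theta$.
\begin{itemize}
\item[$\mathrm{(a)}$] $\Lambda_\vartheta\,\epsilon+2\dist(\theta,\vartheta)\le\A_\theta(\epsilon)$.
\item[$\mathrm{(b)}$] $\Lambda_\vartheta\,\epsilon\le\E_\theta(\epsilon)$ and $2\dist(\theta,\vartheta)\le\Gamma\,\E_\theta(\epsilon)$, where
\[
\Gamma=17r\quad\text{if }r<\infty,\qquad\qquad\Gamma=\min\big\{K,\ \max_k\tau(\sigma_k)\big\}\quad\text{if }r=\infty .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lin}. For a single scalar function, part (a) is the classical link between concave majorants and best approximation by Lipschitz functions \citep{korneichuk}. Part (b) is not a consequence of (a) and Theorem~\ref{thm:depth}: for $r<\infty$, it loses nothing in the slope, and its error does not grow with depth.

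\begin{definition}[certifiable function]\label{def:able}
A network \emph{certifies} $g\colon[0,1]^n\to\R$ \emph{to accuracy} $\eta$ under one of the rules of Definition~\ref{def:cert} if $|f_\theta-g|\le\eta$ on $[0,1]^n$ and its certificate is at most $t+\eta$ for all $t\in(0,1]$. The function $g$ is \emph{certifiable} if such a network exists for every $\eta>0$.
\end{definition}

Every certifiable function is $1$-Lipschitz. Universality is the converse statement.

\begin{corollary}\label{cor:same}
The concave and Lipschitz rules have the same certifiable functions. If $r<\infty$, so does the exact rule. Moreover, for every $r$ and $\epsilon>0$, over real-valued networks with given widths and free activations,
\[
\inf_\theta\big\{\hat{\mathcal{R}}(\theta)+\A_\theta(\epsilon)\big\}=\inf_\theta\big\{\hat{\mathcal{R}}(\theta)+\Lambda_\theta\epsilon\big\}.
\]
\end{corollary}
\noindent\textit{Proof.} Suppose $\theta$ certifies $g$ to accuracy $\eta\le1$, and apply Theorem~\ref{thm:lin} at $\epsilon=\sqrt\eta$. Then $\Lambda_\vartheta\le1+\sqrt\eta$ and $\dist(\theta,\vartheta)\le\Gamma\sqrt\eta$, with $\Gamma=1$ for the concave rule. Let $\eta\to0$. The displayed identity follows from part (a) and $\hat{\mathcal{R}}(\vartheta)\le\hat{\mathcal{R}}(\theta)+\dist(\theta,\vartheta)$. All reverse directions follow from $\E_\theta(t)\le\A_\theta(t)\le\Lambda_\theta t$. \Halmos

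In particular, the concave rule inherits the obstruction for $r=\infty$.

\begin{corollary}\label{cor:max}
Let $r=\infty$. If $|f_\theta(x)-\max_jx_j|\le\eta<\frac12$ on $[0,1]^n$, then, whatever the depth, widths and activations,
\[
\A_\theta(\epsilon)\ge(1-2\eta)\min\{1,n\epsilon\}\qquad\text{for all }\epsilon>0 .
\]
\end{corollary}
\noindent\textit{Proof.} Take $\vartheta$ from Theorem~\ref{thm:lin}(a) and put $D=2\dist(\theta,\vartheta)$. Lemma~\ref{lem:barrier} gives $\Lambda_\vartheta/n+D\ge1-2\eta$. Finally, $\A_\theta(\epsilon)\ge\Lambda_\vartheta\epsilon+D\ge\min\{1,n\epsilon\}(\Lambda_\vartheta/n+D)$. \Halmos

\subsection{Universal Activations}

Corollary~\ref{cor:same} leaves one case open, the exact rule with $r=\infty$. Here $\Delta_k=\omega_{\sigma_k}$, so $\E_\theta$ is a composition of $K$ univariate moduli and is as cheap to evaluate as $\A_\theta$. Theorem~\ref{thm:lin}(b) shows that an activation with finite star index cannot help. We prove that every other activation is universal.

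\begin{theorem}[Characterization of Universal Activations]\label{thm:univ}
Let $r=\infty$ and $n\ge2$. For any activation $\sigma$, the following are equivalent.
\begin{itemize}
\item[$\mathrm{(i)}$] Every $1$-Lipschitz $g\colon[0,1]^n\to\R$ is certifiable by $\sigma$-networks under the exact rule.
\item[$\mathrm{(ii)}$] The function $\max\{x_1,x_2\}$ is certifiable by $\sigma$-networks under the exact rule.
\item[$\mathrm{(iii)}$] $\tau(\sigma)=\infty$.
\end{itemize}
In that case, the network of accuracy $\eta$ in $\mathrm{(i)}$ can be chosen with $\C_{\E_\theta}(t)\le t+\eta$ for all $t>0$.
\end{theorem}

\noindent\textit{Sketch of Proof.} If $\tau(\sigma)=\infty$, then a rescaled copy of $\sigma$ with modulus $1$ at scale $1$ acts as a ratchet on a long interval. A small push moves a value upward, while barriers spaced one unit apart stop it from moving downward. We alternate this activation with a weak averaging of the coordinates. The small coordinates climb and the largest is held in place, so all of them approach the maximum. The exact certificate at scale $1$ does not grow during this process. Maxima and minima then generate all $1$-Lipschitz functions. See Appendix~\ref{app:univ}. \Halmos

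\begin{example}
ReLU, Tanh and Sigmoid have the concave moduli $t$, $2\tanh(t/2)$ and $\tanh(t/4)$, so their star index is $1$. Now let $\sigma(u)=u+\varphi(u)$ be non-decreasing, where $\varphi$ is non-constant and has period $P$. Then $\omega_\sigma(P)=P$. Choose $u<v$ with $\varphi(u)<\varphi(v)$. For $s=v-u+jP$ and any integer $j\ge0$, we have $\omega_\sigma(s)>s$. Hence $\tau(\sigma)=\infty$. This covers rounding and the Snake activation $u+\sin^2u$ of \citet{ziyin}, which is smooth and $2$-Lipschitz.
\end{example}

One extra layer extends the result to non-Lipschitz targets, which were a main motivation for concave certificates. The proof is also in Appendix~\ref{app:univ}.

\begin{corollary}\label{cor:all}
Let $r=\infty$, $n\ge2$ and $\tau(\sigma)=\infty$. Let $g\colon[0,1]^n\to\R$ be continuous with modulus of continuity $\omega_g$. For every $\eta>0$, there is a network with first activation $\omega_g(|\cdot|)$ and all other activations $\sigma$ such that $|f_\theta-g|\le\eta$ on $[0,1]^n$ and $\E_\theta\le\omega_g+\eta$. Its deferred score therefore exceeds the least adversarial score $\C_{\omega_g}$ of $g$ by at most $\eta$.
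\end{corollary}

\subsection{Quantized Networks and Robust Classifiers}\label{sec:quant}

Let $r=\infty$. For rounding, the ratchet is explicit. Given $u\in\{0,\dots,B\}^J$ with mean $\bar u$, consider the layer
\begin{equation}\label{eq:ratchet}
u_j'=\ceil{\tfrac{B}{B+1}u_j+\tfrac1{B+1}\bar u},\qquad j=1,\dots,J .
\end{equation}
Since $|\bar u-u_j|<B+1$, we have $u_j'=u_j+1$ if $u_j<\bar u$, and $u_j'=u_j$ otherwise. The maximum is preserved, and the minimum increases unless all coordinates agree. Thus $B$ such layers compute $\max_ju_j$, and the substitution $u\mapsto B-u$ gives $\min_ju_j$. Each matrix has norm $1$ and $\omega_\sigma(1)=1$, so the exact certificate at scale $1$ remains $1$. The concave certificate grows by $1$ at each layer.

The drift caused by one-sided rounding of averages is known in distributed computing as a source of error \citep{nedic}. Quantized activations were combined with non-expansive layers as an empirical defense by \citet{lin}.

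\begin{proposition}[Optimal Depth]\label{prop:round}
Let $r=\infty$, $n\ge2$ and $0<\eta\le1/16$. Under the exact rule, every $1$-Lipschitz $g$ is certified to accuracy $\eta$ by a rounding network of depth at most $12/\eta+3$. Conversely, any network that certifies $\max\{x_1,x_2\}$ to accuracy $\eta$, with any activations, has depth at least $1/(20\eta)$.
\end{proposition}

The proof is in Appendix~\ref{app:round}. For classification at a fixed radius, constant depth suffices. As in \citet{chu}, a classifier on $[0,1]^n$ is $(\epsilon,\delta)$-robust if it is correct on the whole closed $\epsilon$-ball around data points of total mass at least $1-\delta$. We say that a network with one output per class \emph{passes the margin test} for a certificate $F$ at $(x,y)$ if
\[
f_\theta(x)_y-f_\theta(x)_k>2F(\epsilon)\qquad\text{for all }k\ne y .
\]
This guarantees the prediction $y$ throughout the $\epsilon$-ball around $x$.

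\begin{proposition}[Certified Robust Classifiers]\label{prop:class}
Let $r=\infty$.
\begin{itemize}
\item[$\mathrm{(a)}$] Suppose some classifier is $(\epsilon,\delta)$-robust for $N$ labeled points in $[0,1]^n$. Then a network of depth $7$ and width at most $2nN$, with the two-bit activation $\sigma(u)=\min\{3,\max\{0,\ceil{u}\}\}$, passes the margin test for $\E_\theta$ on mass at least $1-\delta$.
\item[$\mathrm{(b)}$] Give $0$ the label $1$ and $\mathbf{e}_1,\dots,\mathbf{e}_n$ the label $2$. Part $\mathrm{(a)}$ applies with $\delta=0$ for every $\epsilon<1/2$. However, no network passes the margin test for $\A_\theta$ at all these points if $\epsilon\ge1/(2n)$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof.} (a) Let $\Omega_k$ be the set of data points of class $k$ that are robustly classified. These are the sets in the exact concentration condition of \citet[Proposition~1]{chu}. Points of different sets are more than $2\epsilon$ apart, since otherwise their midpoint would receive two labels.

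The first layer computes $\sigma(\pm(x_j-\xi_j)/\epsilon)$ for all $j$ and all $\xi\in\bigcup_k\Omega_k$. On $[0,3]$ the activation agrees with rounding, so we can use \eqref{eq:ratchet} with $B=3$. Three layers take the maximum over $j$ and the sign, and three more take the minimum over $\xi\in\Omega_k$. Since $\sigma$ is non-decreasing, we obtain the outputs
\[
f_\theta(x)_k=-\sigma\Big(\min_{\xi\in\Omega_k}\norm{x-\xi}_\infty/\epsilon\Big).
\]
If $\Omega_k$ is empty, we output the constant $-3$. At a point of $\Omega_y$, output $y$ equals $0$ and all others equal $-3$. The first matrix has norm $1/\epsilon$ and the others have norm at most $1$, so $\E_\theta(\epsilon)\le1$ and the test is passed.

(b) The two classes are at distance $1$, which gives the first claim. Suppose $\theta$ passes the test for $\A_\theta$, and take $\vartheta$ from Theorem~\ref{thm:lin}(a). Its margins exceed $2\A_\theta(\epsilon)-2\dist(\theta,\vartheta)\ge2\Lambda_\vartheta\epsilon$. Hence $G=\frac12(f_\vartheta(\cdot)_2-f_\vartheta(\cdot)_1)$ satisfies $G(\mathbf{e}_j)-G(0)>2\Lambda_\vartheta\epsilon$ for all $j$. Lemma~\ref{lem:barrier} gives $2n\Lambda_\vartheta\epsilon<\Lambda_\vartheta$, so $\epsilon<1/(2n)$. \Halmos

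\section{Numerical Illustration}\label{sec:num}

The following values come from closed formulas. Let $r=\infty$, $n=784$ and $g(x)=\max_jx_j$. We round each $100x_j$ up, apply \eqref{eq:ratchet} one hundred times with $B=100$, and divide one coordinate by $100$. The resulting network has depth $101$ and is within $0.01$ of $g$ on $[0,1]^n$.

\begin{center}
\begin{tabular}{lll}
\toprule
Certificate & Formula for $t>0$ & Value at $\epsilon=0.03$\\
\midrule
Exact $\E_\theta$ & $0.01\ceil{100t}$ & $0.03$\\
Deferred $\C_{\E_\theta}$ & $t+0.01$ & $0.04$\\
Layer-wise concave $\A_\theta$ & $t+1.01$ & $1.04$\\
Lipschitz $\Lambda_\theta t$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

The deferred score proves $\mathcal{R}_p(0.03)\le\hat{\mathcal{R}}(\theta)+0.04$ for every $p$ and every dataset. The layer-wise score exceeds the whole range of $g$. Redesigning the network cannot repair this: by Corollary~\ref{cor:max}, every network within $0.01$ of $g$ has $\A_\theta(0.03)\ge0.98$.

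\section{Conclusion}

Taking a concave majorant at every layer costs a factor of order $K^{1-1/r}$ in the worst case. For finite $r$, it has no effect on which $1$-Lipschitz functions can be certified. For $r=\infty$, it is the difference between universality and a loss of a factor $n$, and the star index identifies exactly the activations that benefit from deferring it. Our results concern layers with one componentwise activation, so LayerNorm and Attention remain to be studied. The networks in Theorem~\ref{thm:univ} can have width exponential in $n$. Whether Snake or quantized networks can be trained effectively against the deferred score is a natural next question.

\begin{appendices}

\section{Proofs of Theorems and Propositions}

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

\noindent\textbf{Upper Bound.} Consider an activation layer of width $h$ and put $c=(h/(h-1))^{1/r}$. For $t>0$, take $L,\beta$ from Lemma~\ref{lem:spread}. Lemma~\ref{lem:line} and H\"older's inequality give, for all $T>0$,
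\[
\C_\Delta(Tt)\le T\cdot Lt+c\cdot(h-1)^{1/r}\beta\le\norm{(T,c)}_{r'}\Delta(t).
\]
Suppose the concave value entering layer $k$ is at most $T$ times the exact value. Since $\C_{\Delta_k}$ is non-decreasing, the ratio after the layer is at most $\norm{(T,c_k)}_{r'}$. Affine layers leave the ratio unchanged. Starting from $T=1$, we obtain the first inequality in \eqref{eq:depth}. The second follows from $c_k\le2^{1/r}$.

\medskip\noindent\textbf{Lower Bound.} Let all $A_k$ be the identity on $\R^h$. Let $\sigma(u)=0$ for $u\le0$ and $\sigma(u)=\max\{1,u\}$ for $u>0$. For $s>0$ we have $\omega_\sigma(s)=\max\{1,s\}$ and $\C_{\omega_\sigma}(s)=s+1$. By Lemma~\ref{lem:line}, $\A_\theta(t)=t+Kh^{1/r}$. If $r=\infty$, then $\E_\theta(1)=1$ and the ratio at $t=1$ is $K+1$.

Let $r<\infty$, $t\ge1$ and $\norm{s}_r\le t$. Then $\sum_j\max\{1,s_j\}^r\le t^r+h-1$, both when all $s_j\le1$ and when some $s_j>1$. Therefore
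\begin{equation}\label{eq:ratio}
\frac{\A_\theta(t)}{\E_\theta(t)}\ge\frac{t+Kh^{1/r}}{\big(t^r+K(h-1)\big)^{1/r}}\qquad(t\ge1).
\end{equation}
If $(h-1)^r\ge h$, then $r>1$ and the choice $t^r=(h-1)c^{-r'}$ satisfies $t\ge1$. The right-hand side becomes $(1+Kc^{r'})^{1/r'}$, which is the constant in \eqref{eq:depth}. In the remaining cases take $t=1$. Both the right-hand side of \eqref{eq:ratio} and that constant are asymptotic to $cK^{1-1/r}$. \Halmos

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

We replace the activations one at a time, from the first to the last, and track three numbers for the layers processed so far:
\begin{itemize}
\item $t$, the value at $\epsilon$ of the certificate of $\theta$ (concave in (a), exact in (b));
\item $\lambda$, the value at $\epsilon$ of the Lipschitz certificate of $\vartheta$;
\item $D$, twice the uniform distance between the two truncated networks.
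\end{itemize}
Initially $t=\lambda=\epsilon$ and $D=0$. An affine layer multiplies $t$ and $\lambda$ by $\norm{W_k}$, and $D$ by at most this factor, so it preserves every invariant below. At an activation with modulus $\omega$ and width $h$, we choose $q\in\{1,r\}$ and $L,\beta\ge0$ with $\omega(s)\le\norm{(Ls,\beta)}_q$ for all $s$. Lemma~\ref{lem:subst} provides a substitute for which the new values satisfy
\begin{equation}\label{eq:step}
\lambda'\le L\lambda,\qquad D'\le\big\|(LD,\,h^{1/r}\beta)\big\|_q .
\end{equation}

\noindent\textbf{Part (a).} Take $q=1$ and let $Ls+h^{1/r}\beta$ support $\C_\Delta$ at $t$. This choice is admissible by Lemma~\ref{lem:line}. If $\lambda+D\le t$, then $\lambda'+D'\le Lt+h^{1/r}\beta=\C_\Delta(t)=t'$.

\medskip\noindent\textbf{Part (b).} Take $q=r$. By \eqref{eq:step}, the invariants $\lambda\le t$ and $D\le\Gamma t$ are preserved provided that
\begin{equation}\label{eq:need}
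\big\|(Lt,\,h^{1/r}\beta/\Gamma)\big\|_r\le\Delta(t).
\end{equation}
For $r<\infty$ and $\Gamma=17r$, Lemma~\ref{lem:power} supplies such $L$ and $\beta$.

For $r=\infty$ and $\Gamma=\max_k\tau(\sigma_k)<\infty$, take $L=\omega(t)/t$ and $\beta=\Gamma\omega(t)$, so that \eqref{eq:need} holds. The definition of the star index gives $\omega(s)\le Ls$ for $s\ge\Gamma t$. Monotonicity then gives $\omega(s)\le\beta$ for $s\le\Gamma t$. Hence the choice is admissible.

For $r=\infty$ and $\Gamma=K$, take instead $q=1$, $L=\omega(t)/t$ and $\beta=\omega(t)$, which is admissible by \eqref{eq:sub}. If $\lambda\le t$ and $D\le(k-1)t$ before the $k$-th activation, then \eqref{eq:step} gives $\lambda'\le t'$ and $D'\le kt'$. \Halmos

\subsection{Proof of Theorem~\ref{thm:univ} and Corollary~\ref{cor:all}}\label{app:univ}

Clearly (i) implies (ii).

\medskip\noindent\textbf{(ii) implies (iii).} Suppose $\tau=\tau(\sigma)<\infty$, and let a $\sigma$-network certify $\max\{x_1,x_2\}$ to accuracy $\eta<1/2$. Theorem~\ref{thm:lin}(b) at $\epsilon=\sqrt\eta$ gives $\Lambda_\vartheta\le1+\sqrt\eta$ and $\dist(\theta,\vartheta)\le\tau\sqrt\eta$. By Lemma~\ref{lem:barrier}, $2(1-2\eta-2\tau\sqrt\eta)\le1+\sqrt\eta$. This fails for small $\eta$.

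\medskip\noindent\textbf{(iii) implies (i).} Let $\Xi\subset[0,1]^n$ be a finite $\eta/4$-dense set with at least two points. Following \citet{mcshane}, put
\begin{equation}\label{eq:mcshane}
g_0(x)=\min_{\xi\in\Xi}\big\{g(\xi)+\norm{x-\xi}_\infty\big\}=\min_{\xi\in\Xi}\ \max_{j,\pm}\ \big\{g(\xi)\pm(x_j-\xi_j)\big\}.
\end{equation}
Since $g$ is $1$-Lipschitz, $g\le g_0\le g+\eta/2$.

Let $\zeta=\eta/12$. The first affine map computes all terms on the right of \eqref{eq:mcshane}, divided by $\zeta$. It has norm $1/\zeta$ and bounded range on $[0,1]^n$. For each $\xi$, we apply the same network $\operatorname{Max}$ of Lemma~\ref{lem:max} to the corresponding $2n$ terms. Running copies in parallel does not change the exact certificate. Indeed, for $r=\infty$ the layer rate is independent of the width, and the norm of a block diagonal matrix is the largest norm of a block. We then apply $u\mapsto-\zeta\operatorname{Max}(-u)$, using the lemma with $J=|\Xi|$ and a sufficiently large range.

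Merging consecutive affine maps can only lower the certificate. We obtain a $\sigma$-network with $|f_\theta-g_0|\le6\zeta=\eta/2$ and $\E_\theta(\zeta)\le\zeta$. By \eqref{eq:sub}, $\E_\theta(t)\le t+\zeta$ for all $t$. The right-hand side is concave, so it also bounds $\C_{\E_\theta}$.

\medskip\noindent\textbf{Corollary~\ref{cor:all}.} Since $[0,1]^n$ is convex, $\omega_g$ is non-decreasing and subadditive. Hence the activation $\omega_g(|\cdot|)$ has modulus at most $\omega_g$. Replace \eqref{eq:mcshane} with
\[
g_0(x)=\min_{\xi\in\Xi}\max_j\big\{g(\xi)+\omega_g(|x_j-\xi_j|)\big\}.
\]
If $\Xi$ is $\rho$-dense and $\omega_g(\rho)\le\eta/4$, then again $g\le g_0\le g+\eta/2$. The terms are computed by one layer with exact certificate at most $\omega_g$. The rest of the construction is unchanged and gives $\E_\theta\le\omega_g+\zeta$. \Halmos

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

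\noindent\textbf{Upper Bound.} After adding a constant, we may assume $0\le g\le1$. The terms on the right of \eqref{eq:mcshane} then lie in $[-1,2]$. Let $\zeta=\eta/2$. The first layer divides these terms by $\zeta$ and rounds them up. After an integer shift, the results lie in $\{0,\dots,B\}$ with $B\le3/\zeta+1$. Rounding commutes with maxima and minima, so $2B$ layers of the form \eqref{eq:ratchet} produce $f_\theta=\zeta\ceil{g_0/\zeta}$ on $[0,1]^n$. Thus $|f_\theta-g|\le\eta$ and $\E_\theta(\zeta)\le\zeta$, which gives $\E_\theta(t)\le t+\eta$. The depth is $1+2B\le12/\eta+3$.

\medskip\noindent\textbf{Lower Bound.} Theorem~\ref{thm:lin}(b) at $\epsilon=4\eta$ gives $\Lambda_\vartheta\le5/4$ and $2\dist(\theta,\vartheta)\le5K\eta$. By Lemma~\ref{lem:barrier}, $2(1-2\eta-5K\eta)\le5/4$. Hence $5K\eta\ge3/8-2\eta\ge1/4$. \Halmos

\section{Technical Lemmas and Proofs}

Throughout this section, $\sigma$ is a non-constant activation with modulus $\omega$, and $\Delta$ is its layer rate at a width $h\ge2$.

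\subsection{Majorants of a single layer}

\begin{lemma}\label{lem:spread}
For every $t>0$, there are $L,\beta\ge0$ such that $\omega(s)\le Ls+\beta$ for all $s\ge0$ and $\|(Lt,(h-1)^{1/r}\beta)\|_r\le\Delta(t)$.
\end{lemma}

\noindent\textit{Proof.} If $r=\infty$, take $L=\omega(t)/t$ and $\beta=\omega(t)$ and use \eqref{eq:sub}. Let $r<\infty$ and $\rho=h^{-1/r}t$. The function
\[
\beta(L)=\sup_{0\le s\le\rho}\{\omega(s)-Ls\}
\]
is non-negative, continuous and non-increasing. The set of $L\ge0$ for which $Ls+\beta(L)$ majorizes $\omega$ is therefore closed. By \eqref{eq:sub}, it contains $2\omega(\rho)/\rho$. Let $L$ be its minimum and $\beta=\beta(L)$. If $L=0$, then $\Delta(t)\ge h^{1/r}\omega(\rho)=h^{1/r}\beta$ and we are done.

Otherwise, fix $0<\zeta<L/2$. By the definition of $\beta$ and the minimality of $L$, there are $0\le a\le\rho<b$ with
\[
\omega(a)\ge La+\beta-\zeta,\qquad\omega(b)>(L-\zeta)b+\beta(L-\zeta)\ge(L-\zeta)b+\beta,
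\]
where $\beta(L-\zeta)$ is the value of the function above at $L-\zeta$. For $0<s\le b$, write $b=js+y$ with an integer $j\ge1$ and $0\le y<s$. Subadditivity gives
\[
j\,\omega(s)\ge\omega(b)-\omega(y)\ge(L-\zeta)js-\zeta y\ge(L-2\zeta)js .
\]
Thus $\omega(s)\ge(L-2\zeta)s$ on $[0,b]$, and $\omega(s)\ge(L-2\zeta)s+(\beta-\zeta)_+$ for $s\in\{a,b\}$.

Start from $(a,\dots,a)\in\R^h$ and raise the coordinates to $b$ one at a time, stopping when the $r$-norm equals $t$. This happens because $a\le\rho<b$. At that moment at least $h-1$ coordinates lie in $\{a,b\}$. Since $(x+y)^r\ge x^r+y^r$ for $x,y\ge0$,
\[
\Delta(t)^r\ge(L-2\zeta)^rt^r+(h-1)(\beta-\zeta)_+^r .
\]
Let $\zeta\to0$. \Halmos

For finite $r$, we also need majorants of the form $\norm{(Ls,\beta)}_r$. For $r=2$, moduli of this type occur in the extension theory of \citet{grunbaum}.

\begin{lemma}\label{lem:power}
Let $r<\infty$. For every $t>0$, there are $L,\beta\ge0$ such that
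\[
\omega(s)^r\le L^rs^r+\beta^r\quad\text{for all }s\ge0,\qquad L^rt^r+\frac{h\beta^r}{(17r)^r}\le\Delta(t)^r .
\]
\end{lemma}

\noindent\textit{Proof.} First let $h\in\{2,3\}$, and rescale so that $t=\Delta(t)=1$. Put
\[
\ell=\inf_{0<s\le1}\frac{\omega(s)^r}{s^r}\in[0,1],\qquad B=1-\ell,\qquad\psi(s)=\frac{\omega(s)^r}{s^{r-1}}-\ell s\quad(s>0).
\]
The function $(x,s)\mapsto x^r/s^{r-1}$ is convex, positively homogeneous and non-decreasing in $x\ge0$. Hence $\psi$ inherits subadditivity from $\omega$. Also, $\inf_{0<s\le1}\psi(s)/s=0$. For $0<s\le1$, the two coordinates $s$ and $(1-s^r)^{1/r}$ give $\omega(s)^r+\ell(1-s^r)\le1$, that is, $\psi(s)\le Bs^{1-r}$.

Let $J=\lfloor r\rfloor+1$, so that $J\ge2$ and $r<J\le2r$. For $0<s\le J$,
\[
\psi(s)\le J\psi(s/J)\le BJ^rs^{1-r}.
\]
For $s>J$ and any $s_0\in(0,1]$, write $s=js_0+y$ with an integer $j\ge1$ and $y\in[J-1,J]$. Then
\[
\psi(s)\le j\psi(s_0)+\psi(y)\le s\,\frac{\psi(s_0)}{s_0}+BJ\Big(1+\frac1{J-1}\Big)^{r-1}.
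\]
Taking the infimum over $s_0$ gives $\psi(s)\le BR$, where $R=eJ$. By Young's inequality and $e^r\ge r$, the two cases combine to
\[
\omega(s)^r-\ell s^r=s^{r-1}\psi(s)\le B\max\{J^r,Rs^{r-1}\}\le B\Big[\Big(1-\frac1r\Big)s^r+\frac{R^r}{r}\Big].
\]
So the first claim holds with $L^r=1-B/r$ and $\beta^r=BR^r/r$. The second follows from $hR^r\le(6er)^r\le(17r)^r$.

For general $h$, split the coordinates into blocks of sizes $h_i\in\{2,3\}$, with rates $\Delta^{(i)}$ and budgets $t_i=(h_i/h)^{1/r}t$. Let $L_i,\beta_i$ be the constants just obtained for block $i$. Define $L^r=\sum_i\frac{h_i}hL_i^r$ and $\beta^r=\sum_i\frac{h_i}h\beta_i^r$. The first claim follows by averaging. The second follows by summing, since $\sum_i\Delta^{(i)}(t_i)^r\le\Delta(t)^r$. \Halmos

\subsection{Lipschitz substitute of an activation}

The next lemma is a variant of the infimal convolution of \citet{mcshane}.

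\begin{lemma}\label{lem:subst}
Let $q\in\{1,r\}$ and $L,\beta\ge0$, and suppose $\omega(s)\le\norm{(Ls,\beta)}_q$ for all $s\ge0$. Then there is an $L$-Lipschitz $\tilde\sigma\colon\R\to\R$ such that
\[
\norm{\sigma(u)-\tilde\sigma(v)}_r\le\big\|\big(L\norm{u-v}_r,\ h^{1/r}\beta/2\big)\big\|_q\qquad\text{for all }u,v\in\R^h .
\]
\end{lemma}

\noindent\textit{Proof.} Let $\Phi(s)=\norm{(Ls,\beta/2)}_q$, an $L$-Lipschitz function on $\R$. Define $\tilde\sigma(v)=\inf_{w\in\R}\{\sigma(w)+\Phi(v-w)\}$. For real $u,v,w$, the triangle inequality in $\R^2$ gives
\[
\sigma(u)-\sigma(w)\le\norm{(L(u-w),\beta)}_q\le\Phi(u-v)+\Phi(v-w).
\]
Hence $\tilde\sigma(v)\ge\sigma(u)-\Phi(u-v)$. The choice $w=u$ gives $\tilde\sigma(v)\le\sigma(u)+\Phi(u-v)$. So $\tilde\sigma$ is finite and $L$-Lipschitz, and $|\sigma(u)-\tilde\sigma(v)|\le\Phi(u-v)$. The vector bound follows by Minkowski's inequality if $q=1$. If $q=r$, it follows by summing $r$-th powers, or by taking maxima when $r=\infty$. \Halmos

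\subsection{Activations with infinite star index}

An \emph{affine copy} of $\sigma$ is a function $\chi(x)=a\sigma(bx+c)+d$. Its modulus is $|a|\,\omega(|b|t)$. Absorbing the constants into the adjacent affine maps turns a $\chi$-network into a $\sigma$-network with the same exact certificate.

\begin{lemma}[Ratchet]\label{lem:ratchet}
Suppose $\tau(\sigma)=\infty$, and let $M,Q$ be positive integers. There are an affine copy $\chi$ of $\sigma$ with $\omega_\chi(1)=1$ and numbers $H>0$, $\alpha\ge M$ such that
\[
\chi(0)=0,\qquad\chi(\alpha)\ge\alpha+H,\qquad\chi(x)\ge x-H/Q\quad\text{for all }x\in[0,M].
\]
\end{lemma}

\noindent\textit{Proof.} Choose $t>0$ and $T_1\ge4QM+1$ with $\omega(T_1t)>T_1\omega(t)$. There are $u<v$ such that $T:=(v-u)/t\le T_1$ and $|\sigma(v)-\sigma(u)|>T_1\omega(t)$. By \eqref{eq:sub}, $\ceil{T}>T_1$, so $T>4QM$. Put
\[
\phi(x)=\pm\sigma(u+tx)/\omega(t)+d,\qquad\psi(x)=\phi(x)-x .
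\]
Then $\omega_\phi(1)=1$. Choose the sign so that $\psi(T)>\psi(0)$, and then $d$ so that $\psi(0)<0<\psi(T)$. The numbers
\[
S_+=\sup_{[T/2,\,T]}\psi,\qquad S_-=-\inf_{[0,\,T/2]}\psi
\]
are positive and finite. Replacing $\phi(x)$ with $T-\phi(T-x)$ replaces $\psi(x)$ with $-\psi(T-x)$. This preserves the properties above and exchanges $S_+$ and $S_-$. We may therefore assume $S_+\ge S_-$. Let $H=S_+/2$ and choose $y\in[T/2,T]$ with $\psi(y)\ge H$.

Start from $x_0=0$. As long as some $x\in[x_k,x_k+M]$ has $\psi(x)<\psi(x_k)-H/Q$, let $x_{k+1}$ be such a point. Then $x_k\le kM$ and $\psi(x_k)<-kH/Q$. If the process reached $k=2Q$, we would have $x_k\le T/2$ and $\psi(x_k)<-S_+\le-S_-$, which is impossible. So it stops at some $k<2Q$, and $x_k+M\le T/2\le y$.

Set $\chi(x)=\phi(x_k+x)-\phi(x_k)$ and $\alpha=y-x_k\ge M$. Then $\chi(x)-x=\psi(x_k+x)-\psi(x_k)$. This is at least $H$ at $x=\alpha$, and at least $-H/Q$ on $[0,M]$ by the stopping rule. \Halmos

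\begin{lemma}[Maximum]\label{lem:max}
Let $r=\infty$ and $\tau(\sigma)=\infty$. For every $J\ge2$ and $R>0$, there is a $\sigma$-network $\operatorname{Max}\colon\R^J\to\R$ whose exact certificate at $1$ is at most $1$, and such that $|\operatorname{Max}(u)-\max_ju_j|\le3$ on $[-R,R]^J$.
\end{lemma}

\noindent\textit{Proof.} After a shift, it suffices to treat inputs in $[3,M]^J$ for an integer $M\ge3$. Take $\chi,H,\alpha$ from Lemma~\ref{lem:ratchet} with $Q=JM$. Since $\alpha+H\le\chi(\alpha)\le\ceil{\alpha}$, we have $H<1$. Let $\nu=H/M\in(0,1)$, so that $H/Q=\nu/J$. One round maps $u$ to $u'$ by
\[
w_j=\chi(u_j),\qquad u_j'=(1-\nu)w_j+\frac\nu J\sum_{i=1}^Jw_i .
\]
The matrix has norm $1$ and $\omega_\chi(1)=1$. Hence any number of rounds has exact certificate $1$ at scale $1$.

Let $a$ be the largest input. Put $i_0=\ceil{\alpha-a}\ge0$ and $z=\alpha-i_0\in(a-1,a]$, so that $z>2$. Because $\omega_\chi(i)\le i$ for all integers $i\ge0$, comparison with $\chi(0)$ and with $\chi(\alpha)$ gives the two barriers
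\begin{equation}\label{eq:barriers}
\chi(x)\le\ceil{a}\quad\text{for }x\in[0,\ceil{a}],\qquad\qquad\chi(x)\ge z+H\quad\text{for }x\in[z,\alpha].
\end{equation}
Note that $\ceil{a}\le M\le\alpha$. We claim that every round preserves the conditions
\[
1\le\min_ju_j,\qquad z\le\max_ju_j\le\ceil{a},
\]
which hold initially. Under these conditions, Lemma~\ref{lem:ratchet} gives $w_j\ge u_j-\nu/J\ge0$, and \eqref{eq:barriers} gives $z+H\le\max_jw_j\le\ceil{a}$. Therefore
\[
\ceil{a}\ge\max_ju_j'\ge\max_jw_j-\nu M\ge z .
\]
Moreover,
\begin{equation}\label{eq:climb}
\min_ju_j'\ge\Big(1-\frac\nu J\Big)\min_jw_j+\frac\nu J\max_jw_j\ge\Big(1-\frac\nu J\Big)\min_ju_j+\frac\nu J(z-1).
\end{equation}
The right-hand side is at least $1$, which proves the claim.

By \eqref{eq:climb}, after $k$ rounds we have $z-1-\min_ju_j\le(1-\nu/J)^kM$. Choose $k$, independently of the input, so that this is at most $1$. Every coordinate then lies in $[z-2,\ceil{a}]\subset[a-3,a+1]$, and we output the first one. \Halmos

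\end{appendices}

\end{document}
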